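\documentclass[10pt]{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true}

\newtheorem{definition}{\em Definition}[section]
\newtheorem{lemma}{\em Lemma}[section]
\newtheorem{theorem}{\em Theorem}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\title{A short proof that read-once resolution decidability is NP-complete for $2$CNF formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns two restricted kinds of resolution refutation. In a variable-once refutation no variable is resolved upon twice, and in a read-once refutation no clause is used twice. Kleine B\"uning, Wojciechowski and Subramani showed that, for either kind, it is {\bf NP-complete} to decide whether a $2$CNF formula has such a refutation. We prove both statements with one reduction from the problem of two disjoint paths in a directed graph. The formula in the reduction has a clause whose two literals occur nowhere else, and in any read-once refutation the subtrees that cancel these literals contain the two paths. The proof uses no theory of minimal unsatisfiable formulas and no reduction between the two refutation problems.
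\end{abstract}

\section{Introduction}

Resolution \cite{Rob65} refutes every unsatisfiable CNF formula, but some formulas have only exponentially long refutations \cite{Hak85}. One can force refutations to be short, at the price of completeness, by forbidding reuse. Read-once resolution (ROR) forbids the reuse of a clause, and variable-once resolution (Var-ROR) forbids the reuse of a matching variable. For general CNF formulas, the existence of such a refutation is {\bf NP-complete} to decide. This is due to Iwama and Miyano \cite{IM95} for ROR, and to Szeider \cite{Sze01} for Var-ROR, which he calls literal-once resolution.

Although $2$CNF satisfiability is in {\bf P}, Kleine B\"uning, Wojciechowski and Subramani \cite{KWS16} showed that both problems remain {\bf NP-complete} for $2$CNF. For Var-ROR, they pass from the two disjoint paths problem \cite{FHW80} to a cycle problem, write the edges as implications, and argue by induction on minimal refutable sub-formulas. For ROR they offer two arguments. The first applies Szeider's reduction from Var-ROR to ROR. The second is a direct reduction from an edge-disjoint cycle problem. As stated in \cite{KWS16}, this second reduction fails on a graph with four vertices (see Appendix \ref{example}).\footnote{All references are to the arXiv text. We have not consulted the later journal article \cite{KWS18}.}

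The closest later work is that of Kullmann and Clewer \cite[Section 5]{KC26}. They give a direct proof that it is {\bf NP-complete} to decide whether a $2$CNF formula has a minimal unsatisfiable sub-formula with exactly one more clause than variables. Their proof rests on the classification of such sub-formulas into four families, due to Abbasizanjani and Kullmann. To reach Var-ROR from their result, one needs the equivalence of the two problems \cite[Theorem 4.1]{KWS16}. To reach ROR, one then needs Szeider's reduction.

Our formula is, up to renaming, the variant of the formula of \cite{KWS16} that Kullmann and Clewer use for their Family IV \cite[Theorem 5.6]{KC26}. What is new is a direct analysis of all its read-once refutations. This paper contributes the following:
\begin{enumerate}
\item A proof that any read-once refutation of this formula contains two edge-disjoint paths, obtained by following one clause to the root (Lemma \ref{back}).
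\item A single {\bf NP-completeness} proof for Var-ROR and ROR in $2$CNF (Theorem \ref{main}). It dispenses with the cycle problems, the classification and the equivalence theorem, and the usual splitting of vertices takes the place of Szeider's reduction.
\end{enumerate}
The only outside result we use is the hardness of the two disjoint paths problem, which is also the starting point of \cite{KWS16} and \cite{KC26}.

Section \ref{prelim} defines the two kinds of refutation, and Section \ref{paths} states the path problem. Section \ref{hard} contains the reduction, and Section \ref{conc} concludes. Appendix \ref{example} gives the example mentioned above. Appendix \ref{fhw} recalls why the path problem is hard, so that the whole argument can be checked starting from SAT.

\section{Preliminaries}
\label{prelim}

A clause is a set of literals, written as a disjunction, and $\sqcup$ denotes the empty clause. For literals $L$ and $K$, we write $(L \rightarrow K)$ for $(\neg L \vee K)$. A $2$CNF formula is a set of clauses with at most two literals each.

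A resolution step with {\em matching variable} $x$ takes {\em parents} $\pi_1 \ni x$ and $\pi_2 \ni \neg x$, and produces the {\em resolvent}
\[(\pi_1 \setminus \{x\}) \cup (\pi_2 \setminus \{\neg x\}).\]
We say that $\pi_1$ {\em loses} $x$ and that $\pi_2$ {\em loses} $\neg x$. A {\em refutation} of $\Phi$ is a sequence of steps that derives $\sqcup$, in which each parent is a clause of $\Phi$ or an earlier resolvent. We always discard steps that do not contribute to $\sqcup$. Hence, every literal of a resolvent is lost in some later step.

\begin{definition}
A refutation is {\bf variable-once} if no two steps have the same matching variable. {\bf Var-ROR} is the set of formulas with such a refutation.
\end{definition}

\begin{definition}
A refutation of $\Phi$ is {\bf read-once} if each clause of $\Phi$, and the resolvent of each step, serves as a parent at most once. {\bf ROR} is the set of formulas with such a refutation.
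\end{definition}

A {\em resolution tree} is a binary tree of clauses in which each clause other than a leaf is the resolvent of the roots of its two subtrees. Thus, a read-once refutation of $\Phi$ is a resolution tree with root $\sqcup$ whose leaves are pairwise distinct clauses of $\Phi$. The following inclusion is noted in \cite{KWS16}.

\begin{lemma}
\label{incl}
Every variable-once refutation is read-once. Hence, Var-ROR $\subseteq$ ROR.
\end{lemma}

\begin{proof}
Suppose that a clause serves as a parent twice, and that it loses the literal $L$ the first time. The second time, either it loses $L$ again, or $L$ passes to the resolvent and is lost later. In both cases the variable of $L$ is matched twice.
\end{proof}

\section{Disjoint Paths}
\label{paths}

\begin{definition}
Let $G$ be a directed graph with distinct vertices $s_1, t_1, s_2, t_2$. A {\bf path pair} consists of a path from $s_1$ to $t_1$ and a path from $s_2$ to $t_2$. The problem {\bf 2-DPP} asks whether $G$ has a vertex-disjoint path pair.
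\end{definition}

Paths do not repeat vertices, while walks may. Fortune, Hopcroft and Wyllie \cite{FHW80} proved that 2-DPP is {\bf NP-complete}. We use the following standard consequence.

\begin{lemma}
\label{split}
2-DPP is {\bf NP-hard} even for loopless graphs in which every edge-disjoint path pair is vertex-disjoint.
\end{lemma}

\begin{proof}
Replace each vertex $v$ by an edge $(v^-,v^+)$ and each original edge $(u,v)$ by $(u^+,v^-)$, and ask for paths from $s_i^-$ to $t_i^+$. This preserves the answer. Any such path that visits $v^-$ or $v^+$ uses the edge $(v^-,v^+)$.
\end{proof}

\section{The Complexity of Var-ROR and ROR for 2CNF}
\label{hard}

In this section, we reduce 2-DPP to both refutation problems at once. Let $G=(V,E)$, $s_1,t_1,s_2,t_2$ be an instance without loops. Regard the vertices as variables, and take two new variables $x_1$ and $x_2$. The formula $\Phi$ consists of:
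\begin{enumerate}
\item the clause $(u \rightarrow v)$ for each $(u,v) \in E$,
\item the clauses $(x_i \rightarrow s_i)$ and $(t_i \rightarrow \neg x_i)$ for $i=1,2$,
\item the clause $(x_1 \vee x_2)$.
\end{enumerate}

We call the clauses of the first two kinds {\em edge clauses}. They correspond one-to-one to the edges of the graph $H$ obtained from $G$ by adding the four vertices $x_i$, $\neg x_i$ and the four edges $(x_i,s_i)$, $(t_i,\neg x_i)$. Note that no edge clause contains the positive literal $x_1$ or $x_2$.

\begin{lemma}
\label{forth}
If $G$ has a vertex-disjoint path pair, then $\Phi \in$ Var-ROR.
\end{lemma}

\begin{proof}
For $i=1,2$, extend the $i$th path to $x_i, s_i, \ldots, t_i, \neg x_i$ and resolve its edge clauses in order. This derives $(x_i \rightarrow \neg x_i)$, which is $(\neg x_i)$, and matches each vertex of the original path once. Now resolve $(x_1 \vee x_2)$ with $(\neg x_1)$, and the result with $(\neg x_2)$.
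\end{proof}

\begin{lemma}
\label{walk}
If all leaves of a resolution tree are edge clauses, then they can be ordered to form a walk in $H$, from $L$ to $K$ say, and the root is $(L \rightarrow K)$.
\end{lemma}

\begin{proof}
We use induction on the tree; a single leaf is a walk with one edge. Since $x_1$ and $x_2$ do not occur positively, the last step matches some $v \in V$. Since $\neg v$ is not a vertex of $H$, the induction hypothesis shows that the parents are $(L \rightarrow v)$ and $(v \rightarrow K)$, coming from a walk that ends at $v$ and a walk that starts at $v$. Join the two walks. The resolvent is $(L \rightarrow K)$.
\end{proof}

\begin{lemma}
\label{back}
If $\Phi \in$ ROR, then $G$ has an edge-disjoint path pair.
\end{lemma}

\begin{proof}
Let $T$ be the tree of a read-once refutation. Its leaves form an unsatisfiable set. They therefore include all five clauses that involve $x_1$ or $x_2$, because $\Phi$ is satisfiable without any one of them:
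\begin{center}
\begin{tabular}{l|l}
Omitted clause & Satisfying assignment \\ \hline
$(x_1 \vee x_2)$ & all variables false \\
$(x_i \rightarrow s_i)$ & all variables false except $x_i$ \\
$(t_i \rightarrow \neg x_i)$ & all variables true except $x_{3-i}$
\end{tabular}
\end{center}

Let $B$ be the branch of $T$ from the leaf $(x_1 \vee x_2)$ to the root. No other leaf contains the literal $x_i$, so this literal occurs only along $B$, up to the step where it is lost. Hence, {\em exactly one step of $T$ matches $x_i$}. One parent of this step is on $B$; let $T_i$ be the subtree rooted at the other parent. The subtrees $T_1$ and $T_2$ are attached to $B$ at different steps. They are therefore disjoint, and all their leaves are edge clauses.

The leaves $(x_i \rightarrow s_i)$ and $(t_i \rightarrow \neg x_i)$ both contain $\neg x_i$, which must be lost on the way from each of them to $\sqcup$. The only clause of $T$ that loses $\neg x_i$ is the root of $T_i$. Hence, both leaves belong to $T_i$.

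By Lemma \ref{walk}, the leaves of $T_i$ form a walk in $H$ that uses $(x_i,s_i)$ and $(t_i,\neg x_i)$. Each of the four added vertices is a source or a sink. So these two edges come first and last, and the rest is a walk in $G$ from $s_i$ to $t_i$, which contains a path with the same ends. The two paths share no edge, since the leaves of $T$ are pairwise distinct.
\end{proof}

\begin{theorem}
\label{main}
For $2$CNF formulas, membership in Var-ROR and membership in ROR are both {\bf NP-complete}.
\end{theorem}

\begin{proof}
A read-once refutation of a formula with $m$ clauses has fewer than $m$ steps. By Lemma \ref{incl}, so does a variable-once refutation. Either kind can be checked in polynomial time, so both problems are in {\bf NP}.

For hardness, take an instance as in Lemma \ref{split} and construct $\Phi$, which takes polynomial time. Then
\begin{align*}
G \text{ has a vertex-disjoint path pair}
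 &\ \Longrightarrow\ \Phi \in \text{Var-ROR} && \text{(Lemma \ref{forth})} \\
 &\ \Longrightarrow\ \Phi \in \text{ROR} && \text{(Lemma \ref{incl})} \\
 &\ \Longrightarrow\ G \text{ has an edge-disjoint path pair} && \text{(Lemma \ref{back}).}
\end{align*}
By the choice of the instance, the last statement implies the first. Hence, all four are equivalent.
\end{proof}

\section{Conclusion}
\label{conc}

One reduction shows that both Var-ROR and ROR are {\bf NP-complete} for $2$CNF formulas. It works because a literal that occurs in only one clause can be resolved upon only once in a read-once refutation. The same chain of implications shows that membership is {\bf NP-hard} for every class of $2$CNF formulas lying between Var-ROR and ROR. This holds even for inputs in which every clause has exactly two literals and all clauses but one are Horn.

\appendix

\section{The Role of the Clause $(x_1 \vee x_2)$}
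\label{example}

The reduction in \cite[Theorem 5.2]{KWS16} uses a single new variable $x$. It takes a graph with two vertices $s$ and $t$, renames them $x$ and $\neg x$, and writes each edge as an implication. The formula is claimed to be in ROR only if the graph has edge-disjoint paths from $s$ to $t$ and from $t$ to $s$.

Consider the graph with edges $(s,a)$, $(t,a)$, $(a,b)$, $(b,s)$, $(b,t)$. It has no such paths, since both would use $(a,b)$. Its formula is
\[(x \rightarrow a),\ (\neg x \rightarrow a),\ (a \rightarrow b),\ (b \rightarrow x),\ (b \rightarrow \neg x).\]
The first two clauses give $(a)$, and the last two give $(\neg b)$. Resolving these with $(a \rightarrow b)$ completes a read-once refutation.

This refutation matches $x$ twice, which is what the clause $(x_1 \vee x_2)$ prevents in Lemma \ref{back}. The example does not affect the other argument in \cite{KWS16}, which goes through Var-ROR.

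\section{Hardness of 2-DPP}
\label{fhw}

We include a compressed form of the proof in \cite{FHW80}. The switch and the induction are due to Fortune, Hopcroft and Wyllie, and the encoding of SAT by forbidden pairs follows Gabow, Maheshwari and Osterweil \cite{GMO76}. No novelty is claimed for this appendix.

Let $C_1 \wedge \ldots \wedge C_m$ be a CNF formula. A {\em conflict} is a pair of occurrences of complementary literals. The formula is satisfiable if and only if one can choose an occurrence from each clause so that no two chosen occurrences conflict. Number the conflicts $1, \ldots, r$; we may assume that $r \ge 1$.

Create vertices $a_0, \ldots, a_r$, $b_0, \ldots, b_r$ and $c_0, \ldots, c_m$, where $c_0 = a_r$. For conflict $k$, add a {\em switch} with six new vertices $u,v,w,u',v',w'$ and the edges
\[
\begin{array}{lll}
a_{k-1} \rightarrow w \rightarrow u \rightarrow a_k, \quad & b_k \rightarrow v \rightarrow w' \rightarrow b_{k-1}, \quad & u \rightarrow v, \\
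a_{k-1} \rightarrow w' \rightarrow u' \rightarrow a_k, \quad & b_k \rightarrow v' \rightarrow w \rightarrow b_{k-1}, \quad & u' \rightarrow v'.
\end{array}
\]
Call $(u,v)$ and $(u',v')$ the {\em rungs} of the switch, and assign one to each occurrence in the conflict. For each occurrence in $C_j$, add edges that link its rungs, in any order, into a path from $c_{j-1}$ to $c_j$. We call this path the {\em route} of the occurrence; if there are no rungs, it is the edge $(c_{j-1},c_j)$. We ask for vertex-disjoint paths $P_1$ from $a_0$ to $c_m$ and $P_2$ from $b_r$ to $b_0$.

Suppose that there is a conflict-free choice. In each switch, take a line of the display whose rung does not belong to a chosen occurrence, and send $P_1$ and $P_2$ along the first two paths of that line. The other rung stays free, so $P_1$ can continue from $c_0$ along the chosen routes.

Conversely, let $P_1$ and $P_2$ be vertex-disjoint. We treat the switches in the order $k=1,\ldots,r$, knowing inductively that $a_{k-1}$ is on $P_1$ and $b_{k-1}$ is on $P_2$. The successor of $a_{k-1}$ and the predecessor of $b_{k-1}$ are $w$ and $w'$ in some order. By symmetry, assume that $w$ is on $P_1$ and $w'$ is on $P_2$. Since $P_1$ avoids $b_{k-1}$, it goes from $w$ to $u$. Since $P_2$ avoids $a_{k-1}$, it reaches $w'$ from $v$. Now neither path can use $(u,v)$, so $P_1$ goes on to $a_k$ and $P_2$ comes from $b_k$. This completes the induction.

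Thus, the part of $P_1$ after $c_0$ cannot enter any $a_k$, $w$ or $w'$, and one rung of every switch is blocked. The only edges by which it could leave a route midway lead to such vertices. So it follows one complete route for each clause, and it never uses both rungs of a switch. These routes give a conflict-free choice.

\end{document}
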